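\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\idI}{\mathbb{I}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\err}{\mathbf{E}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dtm}{\Delta t_{\max}}

\title{A Short Proof of the Error Estimate for the\\ Peano-Baker Sensitivity Approximation}
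\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eriksson, Kramer, Milinanni and Nyquist that their Peano-Baker series formula approximates the sensitivity matrix $\bfS$ of a parameter-dependent ordinary differential equation (ODE) to second order. The proof applies the trapezoidal rule once, to $\dot\bfS$, and multiplies the resulting relation by one matrix; the Peano-Baker series itself is not needed. We assume that the Jacobians of the vector field have bounded second time derivatives along the trajectory and are Lipschitz in the state near it, uniformly in time. On a fixed time interval the error is then $\calO(\dtm^2+\varepsilon)$, where $\dtm$ is the largest step and $\varepsilon$, assumed small, is the error in the computed trajectory. The original restriction on the ratio of the largest to the smallest step is removed.
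\end{abstract}

\noindent\textbf{Keywords:} Sensitivity analysis, Peano-Baker series, trapezoidal rule, global error

\noindent\textbf{MSC Classification:} 65L05, 65L20, 65L70

\section{Introduction}\label{sec:intro}

Fitting an ODE model to data, or quantifying the uncertainty in its predictions, often calls for the derivatives of the state with respect to the parameters. These derivatives form the \textit{sensitivity matrix} $\bfS$. They solve a linear ODE, but integrating that equation together with the model is expensive when there are many parameters.

Eriksson, Kramer, Milinanni and Nyquist \cite{EKMN} compute the trajectory first and recover $\bfS$ afterwards, by an explicit recursion that they call the \textit{Peano-Baker series (PBS) formula}. It is derived by writing $\bfS$ in terms of the state-transition matrix, truncating the Peano-Baker series \cite{BS} for that matrix, and replacing each integral by the trapezoidal rule. Their main result \cite[Theorem~6.1]{EKMN}\footnote{Numbered references to \cite{EKMN} follow the revised arXiv version. In the first version the error estimate is Theorem~3.} bounds the global error by $\calO(\dtm^2)$, for a sufficiently regular model, a second-order accurate trajectory, and grids with $\dtm/\Delta t_{\min}$ bounded.

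The proof in \cite{EKMN}, which is the only one we know of, retraces the derivation. Five lemmas estimate the errors in the Jacobians, in two iterated integrals, in the transition matrix and in the forcing integral. This involves three quadrature estimates and a bound on the tail of the series, and the argument for the transition matrix is needed in both directions of time. The general convergence theory for one-step methods \cite{Henrici}, \cite[Sect.~II.3]{HNW} does not remove this work, because it takes a bound on the local error as a hypothesis. The usual way to supply such a bound is to expand both the method and the solution in Taylor series and match coefficients.

Our proof uses neither kind of series. Let $a$ and $b$ be the state Jacobians at the two ends of a step, each multiplied by half the step size. The PBS formula propagates $\bfS$ by the matrix
\[
\idI+(\idI+b)(a+b),
\]
and the implicit trapezoidal rule, for small steps, propagates it by
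\[
\idI+(\idI-b)^{-1}(a+b).
\]
This suggests writing down the trapezoidal rule for the exact $\bfS$ and multiplying it by $\idI+b$. The result is the PBS formula, up to terms that are visibly of third order. That single calculation replaces the separate estimates of the integrals and the transition matrices, and it works on arbitrary grids.

The ingredients are classical. Making the trapezoidal rule explicit by a fixed number of iterations is the idea behind Heun's method and the iterated Crank-Nicolson method; Teukolsky \cite{Teukolsky} points out that this amounts to truncating a power series for the amplification factor. A similar link between a truncated Magnus series and a Lie group version of Heun's method is noted in \cite{CEO}. Our last step, the summation of the local errors, is the standard one \cite{Henrici,HNW}. The contribution here is to recognise the PBS formula as a perturbed trapezoidal rule and to base its error analysis on that fact.

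Section~\ref{sec:problem} defines the problem and the PBS formula. The error estimate (Theorem~\ref{thm:error}) and its version for refined grids (Corollary~\ref{cor:refined}) are stated in Section~\ref{sec:error} and proved in Section~\ref{sec:proof}. Two examples in Section~\ref{sec:examples} address the sharpness of the bound and the role of one assumption, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm; another choice would change only the constants. The identity matrix is $\idI$, a dot denotes a time derivative, and a hat marks a computed quantity.

Let $\calD$ be the class of matrix-valued functions on $[0,T]$ that are twice differentiable with bounded second derivative. It contains the $\mathcal C^2$ functions. Its members are $\mathcal C^1$, hence bounded and Lipschitz, and by the product rule it is closed under sums and products of compatible sizes.

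\section{Problem Formulation}\label{sec:problem}

Fix $T>0$ and a parameter vector $\bfp\in\bR^{n_p}$, and consider
\begin{equation}\label{eq:ODE}
\dot\bfx(t)=f(t,\bfx(t),\bfp),\qquad \bfx(0)=\bfx_0\in\bR^{n_x}.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:exist}
The Jacobians $\nabla_xf$ and $\nabla_pf$ exist, and \eqref{eq:ODE} has a solution $\bfx$ on $[0,T]$.
\end{assumption}

Put $\bfA(t)=\nabla_xf(t,\bfx(t),\bfp)$ and $\bfB(t)=\nabla_pf(t,\bfx(t),\bfp)$. As in \cite{EKMN}, the object to be approximated is the solution of the sensitivity equation
\begin{equation}\label{eq:S}
\dot\bfS=\bfA\bfS+\bfB,\qquad \bfS(0)=0,
\end{equation}
which arises by differentiating \eqref{eq:ODE} in $\bfp$.

Take a grid $0=t_0<\dots<t_K=T$, with steps $\Delta t_k=t_{k+1}-t_k$ and largest step $\dtm$. Given approximations $\hat\bfx_k$ of $\bfx(t_k)$, set
\[
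\varepsilon=\max_{0\le k\le K}\|\bfx(t_k)-\hat\bfx_k\|,\qquad
\hat\bfA_k=\nabla_xf(t_k,\hat\bfx_k,\bfp),\qquad
\hat\bfB_k=\nabla_pf(t_k,\hat\bfx_k,\bfp).
\]
On the step from $t_k$ to $t_{k+1}$ we suppress the index and write
\[
h=\Delta t_k,\qquad
a=\tfrac h2\hat\bfA_k,\quad b=\tfrac h2\hat\bfA_{k+1},\qquad
u=\tfrac h2\hat\bfB_k,\quad v=\tfrac h2\hat\bfB_{k+1},
\]
and
\begin{equation}\label{eq:PQ}
\bfP=\idI+(a+b)+b(a+b),\qquad \bfQ=\idI-(a+b)+b(a+b).
\end{equation}
The PBS formula is the recursion
\begin{equation}\label{eq:PBS}
\hat\bfS_0=0,\qquad \hat\bfS_{k+1}=\bfP\bigl(\hat\bfS_k+u+\bfQ v\bigr).
\end{equation}
In the notation of \cite[Sect.~4]{EKMN}, we have $a+b=\hat{\mathbf I}_{1,k}$, $b(a+b)=\hat{\mathbf I}_{2,k}$, $\bfP=\hat\Phi(t_{k+1};t_k)$ and $\bfQ=\hat\Phi(t_k;t_{k+1})$.

\section{Error Analysis of the PBS Formula}\label{sec:error}

We estimate the global error $\err_k=\bfS(t_k)-\hat\bfS_k$. The assumptions are numbered to match their counterparts in \cite{EKMN}.

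\begin{assumption}\label{as:solver}
The computed trajectory satisfies $\varepsilon=\calO(\dtm^2)$ as $\dtm\to0$.
\end{assumption}

\begin{assumption}\label{as:state}
There are $L,\rho>0$ such that, for $J=\nabla_xf$ and for $J=\nabla_pf$,
\[
\|J(t,\bfy,\bfp)-J(t,\bfx(t),\bfp)\|\le L\|\bfy-\bfx(t)\|
\]
whenever $t\in[0,T]$ and $\|\bfy-\bfx(t)\|\le\rho$.
\end{assumption}

\begin{assumption}\label{as:time}
The functions $\bfA$ and $\Phi^{-1}\bfB$ belong to $\calD$, where $\Phi$ is the fundamental matrix defined by $\dot\Phi=\bfA\Phi$, $\Phi(0)=\idI$.
\end{assumption}

Assumption~\ref{as:solver} is that of \cite{EKMN}, with the endpoint $k=K$ included; the last step uses $\hat\bfx_K$, there as here. Assumption~\ref{as:time} consists of items (4.3) and (4.5) of Assumption~4 in \cite{EKMN}, the latter for $k=0$ only. It is equivalent to $\bfA,\bfB\in\calD$, by Lemma~\ref{lem:reg} below. The other three items, and Assumption~5 of \cite{EKMN}, are not required.

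In place of Assumption~\ref{as:state}, it is assumed in \cite{EKMN} that the state derivatives $H_{xx}$ and $H_{xp}$ of the two Jacobians are bounded. A bound within some distance $\rho$ of the trajectory gives our assumption by the mean value inequality. A bound on the trajectory also gives it, if the first-order expansions of the Jacobians have remainder $\calO(\|\bfy-\bfx(t)\|^2)$ uniformly in $t$; this is how the hypothesis is used in the proof of \cite[Lemma~7.1]{EKMN}. Both readings are therefore covered. Some such uniformity has to be understood, since the estimate is false without it (Section~\ref{sec:examples}).

\begin{theorem}\label{thm:error}
Under Assumptions~\ref{as:state} and \ref{as:time} there is a constant $C$ such that, for every grid on $[0,T]$ and all $\hat\bfx_0,\dots,\hat\bfx_K$ with $\varepsilon\le\rho$, the PBS formula \eqref{eq:PBS} satisfies
\begin{equation}\label{eq:main}
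\max_{0\le k\le K}\|\err_k\|\le C\bigl(\dtm^2+\varepsilon\bigr).
\end{equation}
In particular, if Assumption~\ref{as:solver} also holds, then $\max_k\|\err_k\|=\calO(\dtm^2)$ as $\dtm\to0$.
\end{theorem}

The last assertion is \cite[Theorem~6.1]{EKMN} without the hypothesis that $\dtm/\Delta t_{\min}$ is bounded. Since all grids are allowed, the result for refined grids \cite[Corollary~6.2]{EKMN} follows directly.

\begin{corollary}\label{cor:refined}
Let Assumptions~\ref{as:solver}--\ref{as:time} hold, and suppose that $\ddot\bfx$ exists and is bounded. Subdivide the steps in any way, define the state at the new nodes by linear interpolation of the $\hat\bfx_k$, and apply \eqref{eq:PBS} on the refined grid. Then the error is $\calO(\dtm^2)$, uniformly over nodes and refinements, where $\dtm$ is the largest step of the original grid.
\end{corollary}

\section{Proof of the Error Estimates}\label{sec:proof}

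We first record the regularity that Assumption~\ref{as:time} provides.

\begin{lemma}\label{lem:reg}
Assumption~\ref{as:time} holds if and only if $\bfA,\bfB\in\calD$. In that case $\bfS$, $\dot\bfS$ and $\bfA\bfB$ belong to $\calD$.
\end{lemma}

\begin{proof}
A linear ODE with $\mathcal C^1$ coefficients has $\mathcal C^2$ solutions. Thus if $\bfA\in\calD$, then $\Phi$ and its inverse are $\mathcal C^2$, and $\Phi^{-1}\bfB\in\calD$ is equivalent to $\bfB\in\calD$. In that case $\bfS$ is $\mathcal C^2$ too, so $\dot\bfS=\bfA\bfS+\bfB$ and $\bfA\bfB$ lie in $\calD$.
\end{proof}

We also recall the error of the trapezoidal rule. If $g\in\calD$ and $m$ is the midpoint of $[t_k,t_{k+1}]$, integration by parts gives
\begin{equation}\label{eq:trap}
\frac h2\bigl(g(t_k)+g(t_{k+1})\bigr)-\int_{t_k}^{t_{k+1}}g(t)\,dt
=\int_{t_k}^{t_{k+1}}(t-m)\bigl(\dot g(t)-\dot g(m)\bigr)\,dt,
\end{equation}
and the right-hand side has norm at most $\frac{h^3}{12}\sup\|\ddot g\|$.

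\begin{proof}[Proof of Theorem~\ref{thm:error}]
All constants below depend only on $T$, $L$, $\rho$ and the functions $\bfA$ and $\bfB$. Fix a step, so that $h\le T$, and put
\[
\eta=h(h^2+\varepsilon),\qquad \bfD=\bfS(t_{k+1})-\bfS(t_k).
\]
By Assumption~\ref{as:state}, for every $j$,
\begin{equation}\label{eq:data}
\hat\bfA_j=\bfA(t_j)+\calO(\varepsilon),\qquad \hat\bfB_j=\bfB(t_j)+\calO(\varepsilon).
\end{equation}
As $\varepsilon\le\rho$, the matrices $a,b,u,v$ are $\calO(h)$. So is $\bfD$, because $\bfS$ is Lipschitz.

Apply \eqref{eq:trap} to $g=\dot\bfS=\bfA\bfS+\bfB$ and use \eqref{eq:data} at the two endpoints. This gives $\bfD=a\bfS(t_k)+b\bfS(t_{k+1})+u+v+\calO(\eta)$, that is,
\[
(\idI-b)\bfD=(a+b)\bfS(t_k)+u+v+\calO(\eta).
\]
Multiply on the left by $\idI+b$. Since $b^2\bfD=\calO(h^3)$ and $(\idI+b)(a+b)=\bfP-\idI$, we obtain
\begin{equation}\label{eq:exact}
\bfS(t_{k+1})=\bfP\,\bfS(t_k)+(\idI+b)(u+v)+\calO(\eta).
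\end{equation}
On the other hand, \eqref{eq:PQ} shows that $\bfP=\idI+a+b+\calO(h^2)$ and $\bfP\bfQ=\idI+\calO(h^2)$, so the PBS formula reads
\begin{equation}\label{eq:computed}
\hat\bfS_{k+1}=\bfP\,\hat\bfS_k+(\idI+a+b)u+v+\calO(h^3).
\end{equation}
Subtracting \eqref{eq:computed} from \eqref{eq:exact} leaves
\[
\err_{k+1}=\bfP\,\err_k+(bv-au)+\calO(\eta).
\]
By \eqref{eq:data} and the Lipschitz continuity of $\bfA\bfB$,
\[
bv-au=\frac{h^2}{4}\bigl(\hat\bfA_{k+1}\hat\bfB_{k+1}-\hat\bfA_k\hat\bfB_k\bigr)
=h^2\,\calO(h+\varepsilon)=\calO(\eta).
\]
Since $\|\bfP\|\le1+\calO(h)$, there is therefore a constant $c>0$ with
\[
\|\err_{k+1}\|\le e^{c\Delta t_k}\|\err_k\|+c\,\Delta t_k\bigl(\dtm^2+\varepsilon\bigr),
\qquad 0\le k<K.
\]
Thus $e^{-ct_k}\|\err_k\|$, which starts at zero, grows by at most $c\,\Delta t_k(\dtm^2+\varepsilon)$ in step $k$. The steps sum to $T$, so \eqref{eq:main} holds with $C=cTe^{cT}$. Under Assumption~\ref{as:solver} we have $\varepsilon\le\rho$ for small $\dtm$, and the last assertion follows.
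\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refined}]
The piecewise linear interpolant of the exact values $\bfx(t_k)$ lies within $\frac18\dtm^2\sup\|\ddot\bfx\|$ of $\bfx$, and by convexity within $\varepsilon$ of the interpolant of the $\hat\bfx_k$. The refined grid thus has state error $\calO(\dtm^2)$ and steps of size at most $\dtm$. Apply \eqref{eq:main} to this grid.
\end{proof}

\begin{remark}
At the end of \cite[Sect.~4]{EKMN} the variant $\hat\bfS_{k+1}=\bfP(\hat\bfS_k+u)+v$ is stated, without proof, to have the same order as \eqref{eq:PBS}. It also satisfies \eqref{eq:computed}, which is all that we used about the recursion. Theorem~\ref{thm:error} and Corollary~\ref{cor:refined} therefore hold for it as well.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples are scalar, with $T=1$, $x_0=0$, parameter value $p=0$, and a uniform grid of step $h=1/K$. In both the exact trajectory is $x\equiv0$. Neither is needed for the proofs above.

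\subsubsection*{Both terms in the estimate are needed}
Let $f(t,x,p)=p(t^2+x)$ and $\hat x_k=\varepsilon$ for all $k$. Then $\bfS(t)=t^3/3$, $\hat\bfA_k=0$ and $\hat\bfB_k=t_k^2+\varepsilon$. The PBS formula reduces to the composite trapezoidal rule for $t^2+\varepsilon$, and
\[
\hat\bfS_K-\bfS(1)=\frac{h^2}{6}+\varepsilon.
\]
Hence \eqref{eq:main} is sharp up to the constant.

\subsubsection*{Bounds on the trajectory alone do not suffice}
Let $\varphi$ be smooth and supported in $[\frac12,2]$, with $\varphi'(1)=1$. Define
\[
f(t,x,p)=p+(1-t)^2\varphi\bigl(x/(1-t)^2\bigr)\quad\text{for }t<1,\qquad f(1,x,p)=p.
\]
This function is continuous, uniformly Lipschitz in $x$, affine in $p$, and smooth in $(x,p)$ for each $t$. Along the trajectory $\bfA=0$, $\bfB=1$, $\bfS(t)=t$ and $H_{xx}=H_{xp}=0$.

Take $K\ge2$, $\hat x_{K-1}=h^2$ and all other $\hat x_k=0$, so that $\varepsilon=h^2$. Then $\hat\bfS_{K-2}=1-2h$, and in the next step $a=0$ and $b=u=v=h/2$. Therefore
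\[
\hat\bfS_{K-1}=\Bigl(1+\frac h2+\frac{h^2}{4}\Bigr)\bigl(1-h+\calO(h^2)\bigr)
=\bfS(t_{K-1})+\frac h2+\calO(h^2).
\]
The error is only of first order. This is why the hypothesis on $H_{xx}$ and $H_{xp}$ must be read with some uniformity near the trajectory, as in Section~\ref{sec:error}.

\section{Conclusion}\label{sec:conclusion}

The error estimate of \cite{EKMN} follows from one application of the trapezoidal rule, the identity $(\idI+b)(\idI-b)=\idI-b^2$, and the Lipschitz continuity of $\bfA\bfB$. The argument needs no restriction on the ratios of the steps, and it separates the effect of the step size from that of the trajectory error.

As in \cite{EKMN}, the estimate concerns the PBS formula applied on every step, and its constant grows exponentially with $T\sup\|\bfA\|$. It does not cover the switching to a matrix exponential that \cite{EKMN} uses for stiff problems; bounds that are uniform in the stiffness would need a different argument.

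\begin{thebibliography}{9}

\bibitem{EKMN}
O.~Eriksson, A.~Kramer-Miehe, F.~Milinanni and P.~Nyquist,
Sensitivity approximation by the Peano-Baker series,
\textit{Numer. Math.} \textbf{158} (2026), 303--352. arXiv:2109.00067.

\bibitem{BS}
M.~Baake and U.~Schl\"agel,
The Peano-Baker series,
\textit{Proc. Steklov Inst. Math.} \textbf{275} (2011), 155--159. arXiv:1011.1775.

\bibitem{Henrici}
P.~Henrici,
\textit{Discrete Variable Methods in Ordinary Differential Equations},
Wiley, New York, 1962.

\bibitem{HNW}
E.~Hairer, S.~P.~N{\o}rsett and G.~Wanner,
\textit{Solving Ordinary Differential Equations I: Nonstiff Problems},
2nd ed., Springer, Berlin, 1993.

\bibitem{Teukolsky}
S.~A.~Teukolsky,
On the stability of the iterated Crank-Nicholson method in numerical relativity,
\textit{Phys. Rev. D} \textbf{61} (2000), 087501. arXiv:gr-qc/9909026.

\bibitem{CEO}
C.~Curry, K.~Ebrahimi-Fard and B.~Owren,
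The Magnus expansion and post-Lie algebras,
arXiv:1808.04156 (2018).

\end{thebibliography}

\end{document}
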